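# How Much Depth and Width Do Transformers Need for In-context Logistic Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giannou et al. (2024) showed that Transformers with linear attention and ReLU layers can solve regularized logistic regression in context by emulating Newton's method. For parameter error $\epsilon$, their theorem gives width of order $\epsilon^{-8}$ and depth of order $(\log\log(1/\epsilon))^2$. We determine the optimal trade-off for this architecture, uniformly in the prompt length. For fixed dimension and regularization, and every width $W$ above a constant, depth $\Theta(1+\log(1/\epsilon)/\log W)$ is necessary and sufficient. At each fixed depth $L$, the optimal error as $W\to\infty$ is $W^{-3L+O(1)}$. We also give a single-head construction whose width is linear in the dimension and whose depth depends on the regularization parameter $\mu$ only through an additive $\widetilde O(\mu^{-1/3})$ term.

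## 1 Introduction

A Transformer can fit a model to the examples in its prompt while its own weights stay fixed. One way to study this ability is to choose a statistical task and ask how large a Transformer must be to solve it (Garg et al., 2022). For linear regression, explicit weights are known that run gradient descent (von Oswald et al., 2023) and Newton's iteration for matrix inversion (Fu et al., 2023).

Logistic regression adds a difficulty. Linear attention multiplies matrices exactly, but the sigmoid has to be approximated at every token. Giannou et al. (2024) carried this out for the damped Newton's method. Their main theorem reaches parameter error $O(\sqrt\eta)$ with width $O(d\eta^{-4})$ and depth $T(11+2k)$, where the constants depend on the regularization parameter $\mu$. Both the number $T$ of Newton steps and the number $k$ of inversion steps grow like $\log\log(1/\eta)$. Error $\epsilon$ therefore costs width $O(d\epsilon^{-8})$ and depth $O((\log\log(1/\epsilon))^2)$. This leaves a natural question:

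> *Which combinations of depth and width suffice for in-context logistic regression to accuracy $\epsilon$?*

**Main contributions.** We answer the question for the same architecture, loss and assumption on the data.

**Theorem 1.1 (Informal).** *Fix the dimension and the regularization parameter. The least depth at which a linear Transformer of width $W$ achieves error $\epsilon$ on prompts of every length is $\Theta(1+\log(1/\epsilon)/\log W)$. At each fixed depth $L$, the least error for large $W$ is $W^{-3L+O(1)}$.*

The table shows the dependence on $\epsilon$ at several points of the trade-off.

| Result | Depth $L$ | Width $W$ |
|---|---|---|
| Giannou et al. (2024) | $O((\log\log\frac1\epsilon)^2)$ | $O(\epsilon^{-8})$ |
| Theorem 4.1 | $O(\log\frac1\epsilon)$ | $O(1)$ |
| Theorem 4.1 | $O(\log\log\frac1\epsilon)$ | $\epsilon^{-o(1)}$ |
| Theorem 4.2, any $\delta>0$ | $\frac1{3\delta}+O(1)$ | $\widetilde O(\epsilon^{-\delta})$ |
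| Theorem 4.3, lower bound | $L$ | $W+1\ge(c/\epsilon)^{1/(3L)}$ |

We also improve the dependence on $\mu$. Giannou et al. leave the length of the initial phase as an unspecified function of $\mu$. Their argument gives $O(1/\mu)$ Newton steps from the origin. Our initial phase takes $\widetilde O(\mu^{-1/3})$ layers in total.

## 2 Related work

The closest work is Giannou et al. (2024), from which we take the architecture, the input format and the use of attention for matrix arithmetic. Bai et al. (2023) implement gradient descent for generalized linear models with ReLU attention, using $O(\log(1/\epsilon))$ layers and a number of heads polynomial in $1/\epsilon$. Zhang and Cao (2026) show that a softmax attention layer performs one step of normalized gradient descent on the exponential loss. Depth lower bounds are known for in-context linear regression (Gatmiry et al., 2024) and, through polynomial degree, for exact execution of algorithms (Roy and Karmakar, 2026). We know of no earlier matching depth–width bounds for logistic regression.

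Our constructions draw on established optimization methods. The inversion iteration is due to Schulz (1933). Taking one inversion step per Newton step is Ulm's method (Ulm, 1967; Hald, 1975), and doubling the working precision at each step is classical (Brent, 1976). Our analysis of Newton steps follows the self-concordance approach of Bach (2010); see also Doikov (2023). Marteau-Ferey et al. (2019) use such steps along a path of decreasing regularization. The exponent in $\mu^{-1/3}$ comes from ball acceleration (Carmon et al., 2020), which builds on Monteiro and Svaiter (2013), and we use the momentum damping of Carmon et al. (2022). That optimization rate is theirs. We supply a version without branches, which a continuous network can execute.

On the approximation side, we use digit extraction (Bartlett et al., 1998), products of matrices selected by digits (Daubechies et al., 2021), and medians of shifted copies to remove exceptional inputs (Lu et al., 2021). The lower bound combines the counting of linear pieces (Telgarsky, 2016; Yarotsky, 2017) with indistinguishable inputs, as in information-based complexity (Traub et al., 1988).

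## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for standard basis vectors, and $\mathbf 1$ for the all-ones vector in $\mathbb R^n$. The ReLU is $\sigma(t)=\max\{t,0\}$.

### 3.1 The Transformer architecture

A layer of a *linear Transformer* maps $H\in\mathbb R^{D\times n}$ to $\mathsf{TF}(H)$, where

$$
\begin{aligned}
\mathsf{Att}(H)&=H+\sum_j \mathbf W_V^{(j)}H\,(\mathbf W_K^{(j)}H)^\top\,\mathbf W_Q^{(j)}H,\\
\mathsf{TF}(H)&=\mathsf{Att}(H)+\mathbf W_2\,\sigma(\mathbf W_1\mathsf{Att}(H)).
\end{aligned}\tag{1}
$$

The *depth* is the number of layers. The *width* is the largest of the embedding dimension $D$, the number of heads in a layer, and the number of ReLU neurons in a layer. Arithmetic is exact.

### 3.2 In-context logistic regression

A prompt consists of $n\ge d$ pairs $(a_i,y_i)\in\mathbb R^d\times\{-1,1\}$.

**Assumption 3.1.** Every covariate satisfies $\|a_i\|\le1$.

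Put $z_i=y_ia_i$ and $\ell(t)=\log(1+e^{-t})$. For $\mu>0$, the target is the minimizer $\hat w$ of

$$
f(w)=\frac1n\sum_{i=1}^n\ell(z_i^\top w)+\frac\mu2\|w\|^2 .
$$

The input $H_0$ stacks the blocks

$$
E=[I_d\ \ 0],\qquad [a_1\cdots a_n],\qquad [y_1\cdots y_n],\qquad e_1^\top/n,\qquad \mathbf 1^\top,
$$

followed by rows of zeros. This is the format of Giannou et al. with initial point zero and without duplicate blocks. The output is read from $d$ designated entries of the first column.

**Definition 3.2.** A linear Transformer is an *$\epsilon$-solver* if its output $\tilde w$ satisfies $\|\tilde w-\hat w\|\le\epsilon$ for every $n\ge d$ and every prompt satisfying Assumption 3.1.

Set $\kappa=\max\{8,1/\mu\}$. In the upper bounds we may assume $\mu\le1$. Otherwise we use $f/\mu$, which multiplies $\ell$ by a known constant below one and preserves all the estimates we need. Since $0<\ell''\le1/4$ and $|\ell'''|\le\ell''$,

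$$
\kappa^{-1}I\preceq\nabla^2f\preceq2I,\qquad \|\nabla^2f(w)-\nabla^2f(w')\|\le\|w-w'\|. \tag{2}
$$

Also $\|\hat w\|^2/(2\kappa)\le f(0)-f(\hat w)\le\log2$. We write $\Sigma=\nabla^2f(\hat w)$.

## 4 Main results for logistic regression

The first theorem is explicit in all parameters.

**Theorem 4.1.** *For every $d\ge1$, $\mu>0$, $\epsilon\in(0,1/4]$ and integer $N\ge2$, there is an $\epsilon$-solver with embedding dimension $O(d)$, one head and $O(dN)$ ReLU neurons per layer, and depth*

$$
O\Big(\kappa^{1/3}\log^3\kappa+\log\log\frac1\epsilon+\frac{\log(1/\epsilon)}{\log N}\Big).
$$

*All implied constants are absolute.*

For fixed $d$ and $\mu$, the second theorem removes the double logarithm and identifies the leading constant.

**Theorem 4.2.** *For every $d\ge1$ and $\mu>0$ there is a constant $C$ with the following property. For every $\epsilon\in(0,1/4]$ and integer $N\ge C\log^{d+4}(1/\epsilon)$, there is an $\epsilon$-solver of width at most $CN\log^{d+1}(N/\epsilon)$ and depth at most*

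$$
\frac{\log(1/\epsilon)}{3\log N}+C .
$$

The third theorem shows that the constant $1/3$ is optimal.

**Theorem 4.3.** *Consider a linear Transformer with $L$ layers and at most $W\ge0$ ReLU neurons per layer. Its embedding dimension, number of heads and weights are arbitrary and may depend on $n$. If $n\ge\max\{2d,16(W+1)^L\}$, then some prompt of length $n$ satisfying Assumption 3.1 gives*

$$
\|\tilde w-\hat w\|\ \ge\ c\,\min\{\mu^{-1/2},\mu^{-4}\}\,(W+1)^{-3L},
$$

*where $c>0$ is absolute.*

Let $L^*(\epsilon,W)$ be the least depth of an $\epsilon$-solver of width at most $W$. Let $\mathcal E(L,W)$ be the infimum of those $\epsilon$ for which $L^*(\epsilon,W)\le L$.

**Corollary 4.4.** *Fix $d$ and $\mu$. There is an absolute constant $C_0$ such that the following hold, with implied constants depending only on $d$ and $\mu$.*

1. *For all sufficiently small $\epsilon$ and all $W\ge C_0d$,*
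$$L^*(\epsilon,W)=\Theta\Big(1+\frac{\log(1/\epsilon)}{\log W}\Big).$$
2. *If $\epsilon\to0$ and $\log W/\log\log(1/\epsilon)\to\infty$, then*
$$L^*(\epsilon,W)=\Big(\frac13+o(1)\Big)\frac{\log(1/\epsilon)}{\log W}+O(1).$$
3. *For each $L$ and all sufficiently large $W$, we have $\mathcal E(L,W)=W^{-3L+O(1)}$.*

**Remark 4.5.** These results concern the distance to $\hat w$, which is the final guarantee in the theorem of Giannou et al. Our networks run different Newton-type methods and do not track the damped Newton iterates.

We now describe the ingredients. Complete proofs are in the appendices.

### 4.1 Transformers can evaluate derivatives at any width

We call a vector or scalar $w$ *shared* when it is stored as the block $w\mathbf 1^\top$. A $d\times d$ matrix $X$ is shared when it is stored as $XE$.

**Proposition 4.6.** *Let $N\ge2$ be an integer and $0<\eta\le1$. From any shared $w\in\mathbb R^d$, a linear Transformer can compute shared $g$ and $B$ with*

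$$
\|g-\nabla f(w)\|\le\eta,\qquad\|B-\nabla^2f(w)\|\le\eta .
$$

*It uses $O(1+\log_N(1/\eta))$ layers, $O(d)$ rows, and one head and $O(dN)$ neurons per layer.*

Each layer reads one base-$N$ digit of a number and applies a linear map chosen by that digit. Exponentiation, division and multiplication all have this form (Appendix A).

### 4.2 Convergence of the inexact methods

Call a pair $(w,X)$ *$\alpha$-accurate* if $\|w-\hat w\|\le\alpha$ and $\|I-X\Sigma\|\le\alpha$.

**Proposition 4.7.** *A single-head linear Transformer of width $O(d)$ and depth $O(\kappa^{1/3}\log^3\kappa)$ computes a shared $\kappa^{-8}$-accurate pair.*

From then on, the network keeps its approximate inverse and updates it once per step.

**Proposition 4.8.** *Let $(w,X)$ be $\alpha$-accurate with $\alpha\le1$, and set*

$$
w^+=w-Xg,\qquad X^+=2X-XBX. \tag{3}
$$

*If $\|g-\nabla f(w)\|\le\alpha^2$, then $\|w^+-\hat w\|\le4\kappa\alpha^2$. If also $\|B-\nabla^2f(w^+)\|\le\alpha^2$, then $(w^+,X^+)$ is $\kappa^4\alpha^2$-accurate.*

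The number of required digits grows geometrically, so the last step dominates the cost of digit extraction. This yields Theorem 4.1 (Appendix B).

### 4.3 Why the exponent is three

Attention sees the prompt only through the Gram matrix $HH^\top$. Once these matrices are fixed, the features of a token are piecewise linear in its covariate, with at most $(W+1)^L$ pieces along a line. Attention thus measures sums of piecewise *quadratic* functions.

Moving points within a piece of length $h$, while preserving their first two moments, leaves all these measurements unchanged. Doing so in many pieces moves $\hat w$ by order $h^3$. This is the lower bound (Appendix D).

Conversely, $J+O(1)$ layers can average a piecewise quadratic approximation of $\ell$ with $N^J$ pieces. To attain the constant $1/3$, we make this measurement at full precision only once. A faster branch, running in parallel, prepares the Newton step that will use it (Appendix C).

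## 5 Discussion

For fixed $d$ and $\mu$, the accuracy of in-context logistic regression is governed by $L\log W$. In particular, doubly logarithmic depth is possible with subpolynomial width, but impossible with polylogarithmic width.

These are results about expressive power. The weights grow as $\epsilon$ decreases, and we make no claim about finite precision or training. The lower bound uses long prompts and the fact that tokens after the first $d$ have no individual positional encodings. It does not cover softmax attention. Two questions remain open: the optimal dependence on $\mu$, and whether Theorem 4.2 holds with a width overhead polynomial in $d$.

## Appendix A. Constructions of Transformers for the loss and its derivatives

### A.1 Exact operations

A feed-forward layer applies a one-hidden-layer ReLU network to each column, taking its biases from the row $\mathbf 1^\top$. Since $x=\sigma(x)-\sigma(-x)$, it can copy, overwrite and erase rows, so scratch space is reusable. A constant number of layers computes absolute values, the minimum or maximum of two numbers, and the median of three. Computations that write to disjoint rows can run in parallel, with their widths adding.

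We first form $Z=[z_1\cdots z_n]$ from the identity $ya=\sigma(y+a)-\sigma(y-a)-a$, valid for $|a|\le1$ and $y=\pm1$.

By (1), a head adds $UV^\top Y$ to a chosen block, where the rows of $U,V,Y$ are fixed linear combinations of the rows of $H$. One head therefore performs each of the following operations.

| Operation | Identity |
|---|---|
| Share $1/n$ | $(e_1^\top/n)\,e_1\,\mathbf 1^\top=\mathbf 1^\top/n$ |
| Shared scalar times shared vector | $(w\mathbf 1^\top)\,e_1\,(c\mathbf 1^\top)=cw\mathbf 1^\top$ |
| Inner products with a shared vector | $e_1^\top(w\mathbf 1^\top)^\top Y=w^\top Y$ |
| Shared matrix times a block | $(XE)E^\top Y=XY$ |
| Sum over tokens, with $V$ a row | $UV^\top\mathbf 1^\top=(\sum_iV_iU_i)\mathbf 1^\top$ |
| Sum of outer products | $UZ^\top E=(\sum_iU_iz_i^\top)E$ |

A shared scalar $c\in[0,\Lambda]$, with $\Lambda$ known, becomes the shared matrix $cI$ through $cE_{ji}=\sigma(c+\Lambda(E_{ji}-1))$. None of these weights depends on $n$.

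### A.2 One digit per layer

Fix integers $N\ge2$ and $J\ge1$. Put $h=N^{-J}$ and let $0<\delta\le h/20$. Call $\theta\in(0,1)$ *good* if its distance from $h\mathbb Z$ is at least $\delta$.

**Lemma A.1.** *Fix $m\times m$ matrices $M_{j,b}$ for $1\le j\le J$ and $0\le b<N$, and a bounded set $\mathcal U\subset\mathbb R^m$. There are $J$ feed-forward layers, on $m+2$ rows and with $O(mN)$ neurons each, that map $(r,x,u)$ to*

$$
M_{J,b_J}\cdots M_{1,b_1}u
$$

*whenever $x\in[1,2]$, $u\in\mathcal U$, and $\theta=r/x$ is good with base-$N$ digits $b_1,b_2,\ldots$.*

*Proof.* Set $r_0=r$ and $r_j=Nr_{j-1}-b_jx$, so that $r_j/x$ is the fractional part of $N^j\theta$. Layer $j$ must apply $T_{b_j}$ to the current state $S$, where

$$
T_b(r,x,u)=(Nr-bx,\ x,\ M_{j,b}u).
$$

For $1\le b<N$, let $\xi_b=Nr_{j-1}-bx$. This equals $x(N^j\theta-k)$ for an integer $k$, so $|\xi_b|\ge\delta$. It is positive exactly when $b\le b_j$. Hence

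$$
T_{b_j}S=T_0S+\sum_{b=1}^{N-1}1_{\{\xi_b>0\}}(T_b-T_{b-1})S .
$$

If $|\xi|\ge\delta$ and $|c|\le\Lambda\delta$, then

$$
1_{\{\xi>0\}}\,c=\sigma(c+\Lambda\xi)-\sigma(\Lambda\xi).
$$

The states range over a bounded set, so a single large $\Lambda$ works for all coordinates and layers. ∎

**The median rule.** For arbitrary $\theta\in[0,1/2]$, the three numbers $\theta+2k\delta$, $k=1,2,3$, lie in $(0,1)$. No two are at distance less than $\delta$ from the same grid point. Since $6\delta<h$, no two are that close to different grid points either. So at least two are good.

We run three copies of Lemma A.1, with $r+2k\delta x$ in place of $r$, and take the coordinatewise median of their results. Any coordinatewise error bound satisfied by the good copies also holds for the median. In a good copy, the truncation $q=\sum_jb_jN^{-j}$ satisfies $|q-\theta|\le h$.

### A.3 Proof of Proposition 4.6

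Let $p(t)=1/(1+e^t)$. We first approximate $p(t)z$ in each column, for $t\ge0$ and $\|z\|\le1$. Set $R=\log(8/\eta)$ and choose $J=O(1+\log_N(1/\eta))$ so that $(2R+1)h\le\eta/8$.

**Step 1: Exponentiate.** Use Lemma A.1 and the median rule with

$$
r=\frac{\min\{t,R\}}{2R},\qquad x=u=1,\qquad M_{j,b}=\exp(-2RbN^{-j}).
$$

A good copy returns $e^{-2Rq}$. Clipping the median to $[0,1]$ gives a number $\tilde r$ with $|\tilde r-e^{-t}|\le2Rh+e^{-R}$.

**Step 2: Divide and multiply.** Use the lemma and the rule again, with

$$
r=\tilde r,\qquad x=1+\tilde r,\qquad u=(z,0),\qquad M_{j,b}(z,v)=(z,\ v+bN^{-j}z).
$$

A good copy returns $qz$ with $|q-\tilde r/(1+\tilde r)|\le h$. The map $r\mapsto r/(1+r)$ is 1-Lipschitz on $[0,1]$ and sends $e^{-t}$ to $p(t)$. Thus each coordinate of $p(t)z$ is computed with error at most $\eta/4$ times the absolute value of that coordinate of $z$.

**Step 3: Aggregate.** For all real $t$,

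$$
-\ell'(t)=p(\sigma(t))-p(\sigma(-t))+\tfrac12,\qquad \ell''(t)=p(|t|)-p(|t|)^2 .
$$

Attention computes $t_i=w^\top z_i$. Four applications of Steps 1–2, two of them composed, give $\ell'(t_i)z_i$ and $\ell''(t_i)z_i$ with Euclidean error at most $\eta$. We substitute these into

$$
\nabla f(w)=\frac1n\sum_i\ell'(t_i)z_i+\mu w,\qquad
\nabla^2f(w)=\frac1n\sum_i\big(\ell''(t_i)z_i\big)z_i^\top+\mu I,
$$

using Section A.1. Since $\|z_i\|\le1$, both errors are at most $\eta$. ∎

### A.4 Averaging the loss with cubic accuracy

**Lemma A.2.** *Fix $R\ge1$ and let $h=N^{-J}$. From a row $(t_i)$ with $|t_i|\le R$, a linear Transformer of depth $J+O(1)$ and width $O(N\log(1/h))$ computes $\frac1n\sum_i\ell(t_i)$ as a shared scalar, with error $O(h^3)$. The constants depend only on $R$.*

*Proof.* Put $\theta=(t+R)/(4R)\in[0,1/2]$. The function $\theta\mapsto\ell(4R\theta-R)$ is analytic near $[0,1]$. By Bernstein's theorem, its truncated Chebyshev series converge geometrically and uniformly on a complex neighborhood of $[0,1]$. Hence there is a polynomial $\pi$ of degree $k=O(\log(1/h))$ that approximates it within $h^3$ on $[0,1]$ and whose first three derivatives are bounded there by a constant $C_1$.

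Write $\theta=q+h\varphi$ with $q\in h\mathbb Z$ and $0\le\varphi<1$. Define

$$
A(\theta)=(1-\varphi)\pi(q)+\varphi\,\pi(q+h),\qquad \tau(\theta)=\min\{\varphi,1-\varphi\}.
$$

The function $A$ is $C_1$-Lipschitz and $\tau$ is $(1/h)$-Lipschitz. The error formula for linear interpolation gives

$$
\pi(\theta)=A(\theta)-\frac{h^2}2\,\big[\pi''(\theta)\tau(\theta)\big]\,\big[1-\tau(\theta)\big]+O(h^3). \tag{4}
$$

Suppose first that $\theta$ is good. Let $v(q)=(1,q,\ldots,q^{k+1})$. By the binomial theorem, $v(q+bN^{-j})$ is a fixed linear function of $v(q)$. Lemma A.1 therefore transforms $(v(0),\theta v(0))$ into $(v(q),\theta v(q))$ in $J$ layers.

Because $\varphi=(\theta-q)/h$, the four quantities

$$
A(\theta),\qquad\varphi,\qquad(\pi''(q)+C_1)\varphi,\qquad(\pi''(q)+C_1)(1-\varphi)
$$

are linear functions of this final state. The minimum of the last two is $(\pi''(q)+C_1)\tau(\theta)$. So $O(1)$ more layers give $A(\theta)$, $\tau(\theta)$ and $\pi''(q)\tau(\theta)$ exactly.

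Now apply the median rule to these three outputs, with $\delta=h^3/20$. For every $\theta\in[0,1/2]$, the Lipschitz bounds show that the results satisfy

$$
\tilde A=A(\theta)+O(h^3),\qquad\tilde\tau=\tau(\theta)+O(h),\qquad\tilde Y=\pi''(\theta)\tau(\theta)+O(h).
$$

Attention computes $\frac1n\sum_i\big[\tilde A_i-\frac{h^2}2\tilde Y_i(1-\tilde\tau_i)\big]$ exactly in $O(1)$ layers. By (4), the error is $O(h^3)$. ∎

## Appendix B. Convergence analysis

In Sections B.1–B.3, all networks have one head and width $O(d)$, and Proposition 4.6 is used with $N=2$. Set $\gamma=\kappa^{-1/3}\le1/2$ and $\eta=\kappa^{-30}$.

### B.1 Newton steps for proximal problems

For a center $c\in\mathbb R^d$ and $0<s\le1/\gamma$, define

$$
G_s(u)=s\nabla f(u)+u-c .
$$

This is the gradient of a 1-strongly convex function, so its zero $u(s)$ satisfies $\|u-u(s)\|\le\|G_s(u)\|$. The point $u(s)$ minimizes $f(u)+\|u-c\|^2/(2s)$. Adding the optimality inequalities for two values of $s$ shows that $\|u(s)-c\|$ is nondecreasing in $s$.

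**Lemma B.1.** *Let $u$ and $s$ be shared, and let $P$ be either $I+s\nabla^2f(u)$ or $\kappa\nabla^2f(u)$. For any fixed $a\ge1$, $O(\log\kappa)$ layers compute $P^{-1}$ within $4\kappa^{-a}$.*

*Proof.* In both cases $I\preceq P\preceq2\kappa I$. Proposition 4.6 gives $\tilde P$ with $\|\tilde P-P\|\le\kappa^{-a}\le1/2$. For $X=I/(2\kappa)$ we have $\|I-X\tilde P\|\le1-1/(4\kappa)$. The update $X\leftarrow2X-X\tilde PX$ squares the matrix $I-X\tilde P$, so $O(\log\kappa)$ updates reduce its norm to $\kappa^{-a}$. Since $\|\tilde P^{-1}\|\le2$, both $\|X-\tilde P^{-1}\|$ and $\|\tilde P^{-1}-P^{-1}\|$ are then at most $2\kappa^{-a}$. ∎

**Lemma B.2.** *From shared $u,c,s$ with $\|G_s(u)\|\le1/2$, $O(\log\kappa)$ layers compute $u^+$ with $\|G_s(u^+)\|\le\|G_s(u)\|^2+\eta$.*

*Proof.* Let $G=G_s(u)$, $P=I+s\nabla^2f(u)$ and $\Delta=-P^{-1}G$. Then $\|\Delta\|\le1/2$. The bound $|\ell'''|\le\ell''$ implies $|\ell'''(t+r)|\le2\ell''(t)$ for $|r|\le1/2$. Taylor's theorem gives

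$$
\|G_s(u+\Delta)\|\le\frac sn\sum_i\ell''(z_i^\top u)(z_i^\top\Delta)^2\le\Delta^\top P\Delta=G^\top P^{-1}G\le\|G\|^2 .
$$

Proposition 4.6 and Lemma B.1 compute $\Delta$ within $\eta/\kappa$ in $O(\log\kappa)$ layers. The map $G_s$ has Lipschitz constant at most $1+2s\le\kappa$, which proves the claim. ∎

**Lemma B.3.** *From a shared $c$ with $\|c-\hat w\|\le2\sqrt\kappa$, $O(\log^2\kappa)$ layers compute $s\in(0,1/\gamma]$ and $u$ such that $\|G_s(u)\|\le2\eta$ and*

$$
s=1/\gamma\qquad\text{or}\qquad\|u-c\|\ge1/32 .
$$

*Proof.* Start with $u=c$ and $s=1/(128\sqrt\kappa)$. By (2), $\|G_s(u)\|\le1/32$. We maintain this bound. In each round, compute exactly

$$
\chi=\min\{1,\sigma(2-200\|u-c\|^2)\},\qquad s'=\min\{(1+\chi)s,\ 1/\gamma\}.
$$

Then $s\le s'\le2s$, and $s'>s$ requires $\|u-c\|<1/10$. The identity

$$
G_{s'}(u)=\frac{s'}sG_s(u)-\Big(\frac{s'}s-1\Big)(u-c)
$$

gives $\|G_{s'}(u)\|\le1/16+1/10<1/6$. Replace $s$ by $s'$ and apply Lemma B.2 once. The residual becomes at most $1/36+\eta\le1/32$.

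Run $\lceil\log_2(128\sqrt\kappa/\gamma)\rceil$ rounds. If the final $s$ is below $1/\gamma$, then some round had $\chi<1$. At the start of that round $\|u-c\|>0.07$, so $\|u(s)-c\|>0.07-1/32>0.038$. By monotonicity, this also holds for the final $s$.

Finally, apply Lemma B.2 another $O(\log\kappa)$ times with $s$ fixed, so that $\|G_s(u)\|\le2\eta$. If $s<1/\gamma$, then $\|u-c\|\ge0.038-2\eta\ge1/32$. ∎

### B.2 Decrease of the potential

Define

$$
\Phi(x,v)=f(x)-f(\hat w)+\frac1{2\kappa}\|v-\hat w\|^2 .
$$

**Lemma B.4.** *Let $x,v,u\in\mathbb R^d$ and $0<s\le1/\gamma$. Put $c=(x+\gamma v)/(1+\gamma)$, $\tau=\gamma s$, $\beta=\gamma\tau$ and $g=\nabla f(u)$, and set*

$$
x^+=u+(1-\beta)(1-\tau)(x-u),\qquad v^+=(1-\beta)v+\beta(u-\kappa g). \tag{5}
$$

*Then*

$$
\Phi(x^+,v^+)\le(1-\beta)\Phi(x,v)-\frac\gamma8\|u-c\|^2+\gamma\|G_s(u)\|^2 .
$$

*Proof.* Write $F=f-f(\hat w)$ and $q=u-\kappa g$. We have

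$$
\|v^+-\hat w\|^2=(1-\beta)\|v-\hat w\|^2+\beta\|q-\hat w\|^2-\beta(1-\beta)\|v-q\|^2 .
$$

Strong convexity and expansion of the square give, respectively,

$$
\frac{\|q-\hat w\|^2}{2\kappa}\le-F(u)+\frac\kappa2\|g\|^2,\qquad
\frac{\|v-q\|^2}{2\kappa}\ge\langle g,v-u\rangle+\frac\kappa2\|g\|^2 .
$$

Convexity of $f$, together with $f(u)-f(x)\le\langle g,u-x\rangle$, gives

$$
F(x^+)\le(1-\beta)F(x)+\beta F(u)+(1-\beta)\tau\langle g,u-x\rangle .
$$

Combining these, the terms in $F(u)$ cancel and

$$
\Phi(x^+,v^+)\le(1-\beta)\Phi(x,v)+\frac{\kappa\beta^2}2\|g\|^2+\omega\tau\langle g,u-c\rangle,
$$

where $\omega=(1-\beta)(1+\gamma)\in[3/4,3/2]$.

Put $\Delta=u-c$ and $G=G_s(u)$, so that $sg=G-\Delta$. Since $\kappa\beta^2=\gamma s^2$ and $\tau=\gamma s$, the last two terms equal $\gamma$ times

$$
\tfrac12\|G\|^2+(\omega-1)\langle G,\Delta\rangle-(\omega-\tfrac12)\|\Delta\|^2
\le\tfrac12\|G\|^2+\tfrac12\|G\|\|\Delta\|-\tfrac14\|\Delta\|^2 .
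$$

The right side is at most $\|G\|^2-\frac18\|\Delta\|^2$. ∎

### B.3 Proof of Proposition 4.7

Start from $x=v=0$, where $\Phi\le2$. While $\Phi\le2$, the points $x$ and $v$, and hence $c$, lie within $2\sqrt\kappa$ of $\hat w$. In each round we apply Lemma B.3 at $c$ and then perform (5), with $g$ evaluated within $\eta/\kappa$. A round takes $O(\log^2\kappa)$ layers.

If $s=1/\gamma$, then $\beta=\gamma$. Otherwise $\frac\gamma8\|u-c\|^2\ge2^{-13}\gamma\ge2^{-14}\gamma\Phi$. In both cases Lemma B.4 bounds the potential after the exact update by $(1-2^{-14}\gamma)\Phi+\eta\le3$.

The error in $g$ moves $v^+$ by at most $\eta$. This increases the potential by at most $(2\sqrt{6\kappa}\,\eta+\eta^2)/(2\kappa)\le\eta$. The computed iterates thus satisfy

$$
\Phi^+\le(1-2^{-14}\gamma)\Phi+2\eta .
$$

As $\eta\le2^{-14}\gamma$, the bound $\Phi\le2$ is preserved. After $O(\gamma^{-1}\log\kappa)$ rounds, $\Phi\le2^{16}\eta/\gamma\le\kappa^{-22}$, so $\|x-\hat w\|\le\kappa^{-10}$.

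Lemma B.1 now gives $X$ within $\kappa^{-10}$ of $\nabla^2f(x)^{-1}$. By (2),

$$
\|I-X\Sigma\|\le\kappa\|x-\hat w\|+2\kappa^{-10}\le\kappa^{-8}.\qquad∎
$$

### B.4 Proof of Proposition 4.8

We have $\|X\Sigma\|\le2$, and so $\|X\|\le2\kappa$. By (2), $g=\Sigma(w-\hat w)+r$ with $\|r\|\le\frac32\alpha^2$. Therefore

$$
\|w^+-\hat w\|=\|(I-X\Sigma)(w-\hat w)-Xr\|\le4\kappa\alpha^2 .
$$

Under the second hypothesis, $\|B-\Sigma\|\le5\kappa\alpha^2$. The identity

$$
I-X^+\Sigma=(I-X\Sigma)^2+X(B-\Sigma)X\Sigma
$$

then gives $\|I-X^+\Sigma\|\le21\kappa^2\alpha^2\le\kappa^4\alpha^2$. ∎

### B.5 Proof of Theorem 4.1

Let $\Gamma=\kappa^4$ and $\alpha_k=\Gamma^{-1-2^k}$, so that $\alpha_{k+1}=\Gamma\alpha_k^2$. Proposition 4.7 supplies an $\alpha_0$-accurate pair.

For each $k\ge0$ with $\alpha_k>\epsilon$, perform (3), using Proposition 4.6 with base $N$ and accuracy $\alpha_k^2$. By Proposition 4.8, the result is $\alpha_{k+1}$-accurate. The final iterate is therefore within $\epsilon$ of $\hat w$.

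Step $k$ takes $O(1+2^k\log_N\Gamma)$ layers, and it is performed only if $2^k\log\Gamma<\log(1/\epsilon)$. Summing over $k$ gives $O(\log\log(1/\epsilon)+\log_N(1/\epsilon))$ layers beyond those of Proposition 4.7. All steps reuse the same $O(d)$ rows. ∎

## Appendix C. Transformers of optimal depth

*Proof of Theorem 4.2.* Constants in this proof depend only on $d$ and $\mu$. Matrices may be kept entry by entry as shared scalars. By enlarging $C$, we may assume that $N$ exceeds any given constant. Set

$$
\zeta=N^{-1/(d+1)},\qquad\lambda=\lceil\log_N(1/\epsilon)\rceil,\qquad K=(2d+2)(\lambda+4),\qquad\Gamma=\kappa^4 .
$$

Note that $K=O(\log(1/\epsilon))$.

**Step 1: Initialize in constant depth.** Suppose a map $\Psi:\mathbb R^d\to\mathbb R^d$ has a zero $\xi^*$ with $\|\xi^*\|\le\kappa$, and

$$
\kappa^{-1}\|\xi-\xi^*\|\le\|\Psi(\xi)\|\le2\|\xi-\xi^*\|.
$$

Let $k_0=\lceil\kappa/\zeta\rceil$. Suppose that shared values $g_\xi=\Psi(\xi)+O(\zeta)$ are available on the grid $\zeta\{-k_0,\ldots,k_0\}^d$.

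For a large enough constant $C_1$, the number $m_\xi=\sigma(C_1-\|g_\xi\|_1/\zeta)$ is at least one at the grid point nearest to $\xi^*$. It vanishes unless $\|\xi-\xi^*\|=O(\zeta)$. Consequently

$$
S_{jk}=\min\Big\{1,\sum_{\xi:\ \xi_j\ge k\zeta}m_\xi\Big\}\in[0,1]
$$

equals one for $k\zeta\le\xi_j^*-\zeta$ and zero for $k\zeta\ge\xi_j^*+O(\zeta)$. Hence

$$
\zeta\Big(\sum_{|k|\le k_0}S_{jk}-k_0\Big)=\xi_j^*+O(\zeta).
$$

This recovers $\xi^*$ within $O(\zeta)$ using $O(1)$ layers of width $O(\zeta^{-d})$.

Apply this first to $\Psi=\nabla f$. The values $g_\xi$ come from parallel copies of Proposition 4.6 with base $\lceil1/\zeta\rceil$ and accuracy $\zeta$. These take constant depth and total width $O(\zeta^{-d-1})=O(N)$. We obtain $w_0=\hat w+O(\zeta)$.

One more call, at $w_0$, gives $B=\Sigma+O(\zeta)$. Apply the search to $\Psi(\xi)=\Sigma\xi-e_j$ with $g_\xi=B\xi-e_j$, for each $j\le d$. This gives $X_0=\Sigma^{-1}+O(\zeta)$. Thus $(w_0,X_0)$ is $\alpha_0$-accurate, where $\alpha_0=C_2\zeta$ for a constant $C_2\ge1$.

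**Step 2: Build local polynomial models.** Let $\rho=2\alpha_0$ and $Q=w_0+[-\rho,\rho]^d$. The cube $Q$ contains the ball of radius $\alpha_0$ about $\hat w$.

Let $\nu$ range over the $d$-fold product of the zeros of the Chebyshev polynomial $T_{K+1}$, and let $\Lambda_\nu$ be the corresponding tensor-product Lagrange polynomials. Their univariate factors are

$$
\frac1{K+1}\Big(1+2\sum_{k=1}^KT_k(\nu_j)T_k(x_j)\Big),
$$

so $|\Lambda_\nu|\le2^d$ on $[-1,1]^d$. Markov's inequality states that $\max|\pi'|\le K^2\max|\pi|$ on $[-1,1]$ for polynomials of degree at most $K$. It bounds the first and second derivatives of $\Lambda_\nu$ by $O(K^4)$.

The nodes $w_0+\rho\nu$ have bounded norm. Running Lemma A.2 at all of them in parallel gives

$$
F_\nu^{(J)}=f(w_0+\rho\nu)+O(N^{-3J})
$$

in $J+O(1)$ layers of width $O(K^dNJ\log N)$. Define

$$
f_J(w)=\sum_\nu F_\nu^{(J)}\,\Lambda_\nu\big((w-w_0)/\rho\big).
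$$

We bound the error of this model. Since $\ell$ is holomorphic for $|\operatorname{Im}t|<\pi$, the function $f$ is holomorphic and bounded by a constant on the polydisc of radius $d^{-1/2}$ about $w_0$, uniformly over prompts. Let $P$ be its Taylor polynomial of total degree $K$ at $w_0$. By Cauchy's estimates, on the polydisc of radius $2\rho$,

$$
|f-P|=O\big((2\sqrt d\rho)^{K+1}\big)=O(N^{-\lambda-4}).
$$

Here we used $2\sqrt d\rho\le N^{-1/(2d+2)}\le1/2$, which holds for large $N$. The first two derivatives of $f-P$ on $Q$ are therefore $O(\rho^{-2}N^{-\lambda-4})$.

Interpolation reproduces $P$, so $f_J-P$ interpolates values of size $O(N^{-3J}+N^{-\lambda-4})$. For $k=1,2$ and $w\in Q$, it follows that

$$
\begin{aligned}
\|\nabla^kf_J(w)-\nabla^kf(w)\|&\le O(K^{d+4}\rho^{-2})\,(N^{-3J}+N^{-\lambda-4})\\
&\le N^{2-3J}+N^{-\lambda-2}.
\end{aligned}\tag{6}
$$

The last step uses $\rho^{-2}\le N$ and the hypothesis $N\ge C\log^{d+4}(1/\epsilon)$.

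Given a shared $w$, repeated doubling computes all monomials of degree at most $K$ in each coordinate of $(w-w_0)/\rho$. This takes $O(\log K)$ layers of width $O(K^d)$. The derivatives of the $\Lambda_\nu$ are fixed linear combinations of these monomials. Once they and the $F_\nu^{(J)}$ are available, $O(1)$ more layers give $\nabla f_J(w)$ and $\nabla^2f_J(w)$ exactly.

**Step 3: Reach half the digits.** Put $J_1=\lceil\lambda/6\rceil+2$ and $\alpha_*=N^{-(\lambda+1)/2}\le\alpha_0$. By (6), the derivative errors of $f_{J_1}$ on $Q$ are at most $\alpha_*/N\le\alpha_*/\Gamma$.

Iterate (3) from $(w_0,X_0)$, using the derivatives of $f_{J_1}$. Apply Proposition 4.8 with $\alpha=\max\{\alpha_k,\sqrt{\alpha_*/\Gamma}\}$. The accuracy after step $k+1$ is

$$
\alpha_{k+1}=\max\{\Gamma\alpha_k^2,\ \alpha_*\}\le\alpha_0 .
$$

The first conclusion of that proposition places each new iterate in $Q$ before its Hessian is used, so (6) applies throughout.

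Since $\Gamma\alpha_0\le N^{-1/(2d+2)}$, after $O(\log(2\lambda))$ steps we have an $\alpha_*$-accurate pair $(\bar w,\bar X)$. We also evaluate all $\nabla\Lambda_\nu$ at $(\bar w-w_0)/\rho$. This branch takes $\lambda/6+O(\log^2(2\lambda))$ layers.

**Step 4: Take one step at full precision.** Put $J_2=\lceil\lambda/3\rceil+2$. The values $F_\nu^{(J_2)}$ depend only on the prompt and $w_0$. We compute them in parallel with Step 3, in $\lambda/3+O(1)$ layers. Then $O(1)$ more layers output

$$
\tilde w=\bar w-\bar X\,\nabla f_{J_2}(\bar w).
$$

By (6), the gradient error is at most $N^{-\lambda-1}=\alpha_*^2$. Proposition 4.8 gives $\|\tilde w-\hat w\|\le4\kappa N^{-\lambda-1}\le\epsilon$.

The total depth is

$$
\max\Big\{\frac\lambda6+O(\log^2(2\lambda)),\ \frac\lambda3\Big\}+O(1)=\frac{\log(1/\epsilon)}{3\log N}+O(1).
$$

The width is $O(K^dNJ_2\log N)=O(N\log^{d+1}(N/\epsilon))$. ∎

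## Appendix D. Lower bound and the trade-off

### D.1 Proof of Theorem 4.3

Put $P=(W+1)^L$, $R=\min\{1,\sqrt\mu\}$ and $h=R/(12P)$. We use prompts with $y_i=1$ and $a_i=t_ie_1$, where $t_i\in[R/2,R]$. These labels are generated by a linear classifier, as in Giannou et al.

**Step 1: The first prompt.** Divide $[R/2,R]$ into $2P$ cells of the form $[b,b+3h]$. Let $k=\lfloor(n-d)/(8P)\rfloor$. The hypothesis on $n$ gives $k\ge n/(32P)$. For each cell, place $k$ copies of the quadruple

$$
(b,\ b+2h,\ b+2h,\ b+2h)
$$

among the tokens with index above $d$. Give all remaining tokens the value $t_i=R$.

**Step 2: Count linear pieces.** Let $H_l$ be the state after $l$ layers on this prompt. By (1), the next attention layer multiplies every column by the same matrix

$$
I+\sum_j\mathbf W_V^{(j)}H_lH_l^\top\mathbf W_K^{(j)\top}\mathbf W_Q^{(j)} .
$$

Freeze these matrices. The input column of a token with index above $d$ is an affine function $u_0(t)$ of its value $t$, and this function does not depend on the index. Let $u_l(t)$ be its image under the first $l$ frozen layers.

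On an interval where $u_l$ is affine, each neuron of the next layer introduces at most one breakpoint. By induction, $[R/2,R]$ splits into at most $P$ intervals on each of which all of $u_0,\ldots,u_L$ are affine. We can therefore select $P$ cells with no breakpoint in their interiors.

**Step 3: The second prompt.** In each selected cell, replace every quadruple by

$$
(b+h,\ b+h,\ b+h,\ b+3h).
$$

For any function $\psi$, one replacement changes $\sum_i\psi(t_i)$ by the third difference

$$
\Delta_h^3\psi(b)=\psi(b+3h)-3\psi(b+2h)+3\psi(b+h)-\psi(b).
$$

This vanishes for quadratics. The entries of $u_l(t)u_l(t)^\top$ are quadratic on each selected cell.

It follows by induction on $l$ that the second prompt is processed by the same frozen layers. Indeed, if this holds for the first $l$ layers, then the first $d$ columns agree on the two prompts and all other columns are values of $u_l$. The Gram matrices thus agree, and so does the next attention matrix. In particular, the two prompts give the same output.

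**Step 4: Separate the minimizers.** Write the two minimizers as $\omega e_1$ and $\omega'e_1$. For the first prompt,

$$
\mu\omega=\frac1n\sum_i\psi(t_i),\qquad\psi(t)=\frac t{1+e^{\omega t}} .
$$

Hence $0<\omega\le R/(2\mu)$, and $\omega t\le1/2$ on $[R/2,R]$. Substituting this back gives $\omega\ge R/(6\mu)$.

Let $\phi(x)=x/(1+e^x)=x/2-(x/2)\tanh(x/2)$. With $r=x/2$, differentiation gives

$$
\phi'''(x)=\tfrac14\operatorname{sech}^2(r)\,\big[r+3\tanh r\,(1-r\tanh r)\big]\ge\frac x{10}\qquad(0\le x\le\tfrac12).
$$

Since $\psi(t)=\phi(\omega t)/\omega$, on $[R/2,R]$ we have

$$
\psi'''(t)\ge\frac{\omega^3R}{20}\ge\frac{R^4}{4320\mu^3}.
$$

Each third difference equals $h^3\psi'''(\xi)$ for some $\xi$ in its cell, and there are $kP\ge n/32$ replacements. So the derivative of the second loss along $e_1$, at $\omega e_1$, has magnitude at least $h^3R^4/(32\cdot4320\,\mu^3)$. Its second derivative along $e_1$ is at most $R^2/4+\mu\le2\mu$. Therefore

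$$
|\omega'-\omega|\ge2c\,R^7\mu^{-4}P^{-3}
$$

for an absolute $c>0$. The common output is at least half this distance from one of the two minimizers. Finally, $R^7\mu^{-4}=\min\{\mu^{-1/2},\mu^{-4}\}$. ∎

### D.2 Proof of Corollary 4.4

Theorem 4.3 gives $3L\log(W+1)\ge\log(1/\epsilon)-O(1)$ for every $\epsilon$-solver. In particular $L\ge1$ for small $\epsilon$. This proves all three lower bounds.

For the upper bounds, let $C$ be the constant of Theorem 4.2 and put $a=2d+10$. Take $\epsilon$ sufficiently small.

If $C_0d\le W\le\log^a(1/\epsilon)$, apply Theorem 4.1 with $N\ge2$ proportional to $W/d$. Then $\log N=\Omega(\log W)$ and $\log\log(1/\epsilon)=O(\log(1/\epsilon)/\log W)$. This gives part 1 in this range.

If $W>\log^a(1/\epsilon)$, take

$$
N=\Big\lfloor\frac W{C\log^{d+1}(W/\epsilon)}\Big\rfloor .
$$

Then $N\ge\sqrt W\ge C\log^{d+4}(1/\epsilon)$, so Theorem 4.2 applies and has width at most $W$. This completes part 1. Under the hypothesis of part 2, the same choice has $\log N=(1-o(1))\log W$, which proves that part.

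For part 3, fix $L>C+1$ and set $\epsilon=W^{-3(L-C-1)}$. The same choice of $N$ gives depth at most $(1+o(1))(L-C-1)+C\le L$ for large $W$. If $L\le C+1$, the zero output has error at most $\kappa\le W$. In both cases $\mathcal E(L,W)\le W^{-3L+3C+4}$. ∎
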